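\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Os}{O^{*}}

\title{Submodular Maximization under Supermodular Constraint:\\
Optimal Guarantees without Overflow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the approximability of maximizing a monotone submodular function under a budget on a monotone supermodular cost of curvature at most $\gamma\in(0,1)$. Srivastava and Teng showed that a greedy algorithm reaches a $1-e^{-(1-\gamma)}$ fraction of the optimum if it may exceed the budget by a factor of $(2-\gamma)/(1-\gamma)$. We give a randomized polynomial-time algorithm that never exceeds the budget and has ratio $\rho(\gamma)-\eps$, where
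\[
\rho(\gamma)=\min\Bigl\{\tfrac12,\;1-e^{-T}\Bigr\}
\quad\text{and $T\in(0,1)$ solves}\quad e^{T}-\frac{e^{T}-1}{T}=1-\gamma .
\]
This is optimal for every $\gamma\in(0,1)$: ratio $\rho(\gamma)+\eps$ requires exponentially many value queries. For $\gamma>1-\ln 2$ our feasible guarantee is larger than the earlier infeasible one, and as $\gamma\to1$ it is twice as large. For $\gamma<1-\ln 2$ the earlier ratio cannot be reached within the budget. When our algorithm is allowed the same overflow as greedy, its guarantee is strictly better for every $\gamma$. The algorithm plans a completion of its current set by local search on a potential built from the cost, adds one random element of the plan, and plans again.
\end{abstract}

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
 & \multicolumn{3}{c}{cost at most $\beta\theta$} & cost at most $\theta$\\
\cmidrule(lr){2-4}\cmidrule(lr){5-5}
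$\gamma$ & $\beta=\frac{2-\gamma}{1-\gamma}$ & greedy \cite{ST} & Theorem~\ref{thm:overflow} & $\rho(\gamma)$, optimal\\
\midrule
$1/4$ & $7/3$ & $0.528$ & $0.703$ & $0.500$\\
$1/2$ & $3$ & $0.393$ & $0.644$ & $0.475$\\
$2/3$ & $4$ & $0.283$ & $0.517$ & $0.382$\\
$6/7$ & $8$ & $0.133$ & $0.275$ & $0.215$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios for budget $\theta$, rounded, with $\eps$ omitted.}
\label{tab:summary}
\end{table}

\section{Introduction}

Greedy selection gives the best possible guarantee for several basic problems in submodular maximization. It achieves $1-1/e$ under a cardinality constraint \cite{NWF}. Combined with partial enumeration, it does the same under a linear budget \cite{Sv}. No algorithm with polynomially many value queries does better \cite{NW}.

The picture changes when the chosen elements interfere with each other, so that the cost is supermodular. An element that is cheap now can make later elements expensive, and a rule that reads only the current marginals does not see this. A single element can also carry the solution far past the budget. We ask how much of the resulting loss is caused by the greedy rule and how much is unavoidable.

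\subsection{Algorithmic Characterizations}

The problem of submodular maximization under a supermodular constraint (SMSC) is
\[
\max_{S\subseteq V} f(S)\quad\text{subject to}\quad g(S)\le\theta .
\]
Here $|V|=n$ and $\theta>0$. The function $f$ is submodular, $g$ is supermodular, and both are monotone, vanish on $\varnothing$, and are given by value oracles. We write $S^*$ for an optimal solution.

Srivastava and Teng \cite{ST} observed that SMSC has no constant-factor approximation in general, and introduced the following parameter. The cost $g$ has \emph{curvature at most $\gamma$} if
\begin{equation}\label{eq:curv}
g(B\mid A)\le \kappa\, g(B)\quad\text{whenever } g(A)\le g(B),
\qquad\text{where }\kappa=\frac1{1-\gamma}.
\end{equation}
Their main theorem \cite[Theorem 3.1]{ST} concerns the greedy rule that maximizes marginal value per marginal cost. It returns a set of value at least $(1-e^{-(1-\gamma)})f(S^*)$ and cost at most $\frac{2-\gamma}{1-\gamma}\theta$. They also give an instance on which this rule, stopped within the budget, obtains essentially no more than that fraction. Taking the better of the last element and the preceding set turns their theorem into a feasible guarantee with half the ratio.

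To state the optimal ratio, let
\[
\sigma(t)=e^t-\frac{e^t-1}{t}=\sum_{j\ge1}\frac{j\,t^j}{(j+1)!},
\]
an increasing bijection of $[0,1]$. For $k>1$ and $\gamma\in(0,1)$ define
\[
T(k)=\sigma^{-1}(1/k),\qquad \alpha(k)=1-e^{-T(k)},\qquad
\rho(\gamma)=\min\Bigl\{\tfrac12,\ \alpha\bigl(\tfrac1{1-\gamma}\bigr)\Bigr\}.
\]

\begin{theorem}[Approximation without Overflow]\label{thm:main}
There is a randomized algorithm that, given $\gamma\in(0,1)$, $\eps>0$ and an SMSC instance whose cost has curvature at most $\gamma$, runs in time $n^{\mathrm{poly}(1/\eps)}$ and returns a set $S$ such that
\[
g(S)\le\theta\ \text{ always},\qquad \E f(S)\ge(\rho(\gamma)-\eps)\,f(S^*).
\]
\end{theorem}

\begin{theorem}[Tightness for All Algorithms]\label{thm:hard}
For all $\gamma\in(0,1)$ and $\eps>0$ there is $c>0$ such that the following holds for infinitely many $n$. Every randomized algorithm that makes at most $2^{cn}$ value queries and returns a feasible set $S$ has $\E f(S)\le(\rho(\gamma)+\eps)f(S^*)$ on some $n$-element instance whose cost has curvature at most $\gamma$.
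\end{theorem}

The ratio $\rho(\gamma)$ equals $1/2$ for $\gamma\le 1/\ln2-1\approx0.443$, and it is asymptotic to $2(1-\gamma)$ as $\gamma\to1$. Since $T(\kappa)>1-\gamma$, it exceeds $1-e^{-(1-\gamma)}$ exactly when $\gamma>1-\ln2\approx0.307$. In this range Theorem~\ref{thm:main} improves the ratio and removes the overflow at the same time. For $\gamma<1-\ln 2$, Theorem~\ref{thm:hard} shows that the greedy ratio cannot be achieved without overflow. If the overflow $\frac{2-\gamma}{1-\gamma}$ is allowed, Theorem~\ref{thm:overflow} improves the ratio for all $\gamma\in(0,1)$.

\subsection{Hard Budgets in Machine Learning}

The applications in \cite{ST} include choosing language-model agents for a debate and placing sensors with pairwise coordination costs. Both cost models are shown there to have curvature at most $2/3$. A limit on tokens or bandwidth is often a hard one, but at $\gamma=2/3$ the greedy guarantee of $0.283$ may need four times the budget. Theorem~\ref{thm:main} gives more than $0.38$ within the budget. Our lower bound concerns the whole class of costs with a given curvature, and particular cost models can be easier.

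\subsection{Approximation Results in Similar Problems}

The closest work is \cite{ST}, and we know of no later improvement of its main theorem. The case $\gamma=0$ is the knapsack constraint, with optimal ratio $1-1/e$ \cite{Sv,NW}; its bicriteria version is treated in \cite{FK}. Constant factors are known for some explicitly given nonlinear budgets. These include convex quadratic constraints with a linear objective \cite{KPRS}, quadratic constraints of low completely positive rank \cite{EN}, and norm budgets \cite{AIS}. Submodular costs are studied in \cite{IB,PZBP}. Bai and Bilmes \cite{BB} place a supermodular function in the objective, under a more restrictive notion of curvature.

Several of our tools come from earlier work. The potential~\eqref{eq:phi} is the non-oblivious potential of Filmus and Ward \cite{FW}, in the continuous form of Zhang et al.\ \cite{ZDCHY}. They apply it to the objective, while we apply it to the cost. Adding one random element of a planned completion is the pattern of the residual random greedy algorithm \cite{BFNS}; see \cite{GKSS} for a recent relative. Guessing the most valuable elements of $S^*$ follows \cite{KMN,Sv}. Lemma~\ref{lem:extend} is a version of the overflow analysis in \cite[Theorem 3.6]{ST}. The lower bound hides a random set from the oracle as in \cite{NW,Vo}, and it tunes curvature with a linear term as in \cite{SVW}.

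Three steps are new. We use the potential to control the unobservable quantity $g(S\cup S^*)$. We balance keeping the guessed elements against discarding them. Finally, we construct costs that match the resulting bound exactly.

\section{Background}

We write $S+v=S\cup\{v\}$, $f(B\mid A)=f(A\cup B)-f(A)$ and $z_+=\max\{z,0\}$. For a vector $p$, $p(A)=\sum_{v\in A}p_v$. A function is submodular if the marginal $f(v\mid S)$, $v\notin S$, is nonincreasing in $S$, and supermodular if it is nondecreasing. Thus
\[
f(B\mid S)\le\sum_{v\in B\setminus S}f(v\mid S),\qquad
g(B\mid S)\ge\sum_{v\in B\setminus S}g(v\mid S).
\]
Oracle calls and operations on real numbers have unit cost.

\paragraph{Unions.} Condition~\eqref{eq:curv} gives
\begin{equation}\label{eq:union}
g(A)\le a,\quad g(B)\le b,\quad a\le b
\quad\Longrightarrow\quad g(A\cup B)\le a+\kappa b .
\end{equation}
Splitting a set in halves repeatedly, we get
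\begin{equation}\label{eq:poly}
g(W)\le(1+\kappa)^{\lceil\log_2 n\rceil}\max_{v\in W}g(v).
\end{equation}

\paragraph{Multilinear extension.} The multilinear extension $G(x)$ of a set function is its expected value on a set that contains each $v$ independently with probability $x_v$. For a monotone supermodular function, $\nabla G$ is nonnegative and nondecreasing in every coordinate. Hence $G$ is convex along nonnegative directions, and
\begin{equation}\label{eq:tangent}
\langle\nabla G(x),y-x\rangle\le G(y)-G(x)\qquad\text{for }x\le y.
\end{equation}

\paragraph{The cost profile.} The power series shows that $\sigma$ is convex and that
\begin{equation}\label{eq:sigma}
t/2\le(e^t-1)/2\le\sigma(t)<t\qquad(0<t<1).
\end{equation}
So $1/k<T(k)\le2/k$. Given $k>1$, put $T=T(k)$, $\alpha=\alpha(k)$, $m=k/T$ and
\[
\psi(t)=mt-(m-1)(1-e^{-t}).
\]
This function is convex, with $\psi(0)=0$ and $\psi'\ge1$ on $[0,\infty)$. The equation $\sigma(T)=1/k$ is the first identity below, and the others follow by substitution:
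\begin{equation}\label{eq:psi}
k\Bigl(1-\frac{\alpha}{T}\Bigr)=1-\alpha,\qquad
\psi(t)+\psi'(t)=1+mt,\qquad \psi(T)=1,\qquad\psi'(T)=k .
\end{equation}

\section{Methods and Analysis}

We begin with an informal account of the ratio. Let $\theta=f(S^*)=1$, and measure progress by a clock $t$ with $f(S)=1-e^{-t}$. Comparison with $S^*$ shows that the clock can be advanced at cost rate $g(S\cup S^*)-g(S)$. Curvature bounds $g(S\cup S^*)$ by $1+\kappa$ for feasible $S$, but a few bad early choices can push it up to about $\kappa$ at once. The rate is then $\kappa$, and the budget runs out at $t=1/\kappa$. This is the greedy bound.

Suppose instead that $g(S\cup S^*)$ can be kept below the line that rises from $1$ at time $0$ to $1+\kappa$ at time $T$. By \eqref{eq:psi}, the cost then stays below $\psi(t)$, and the budget lasts until $T=T(\kappa)$. Our algorithm maintains this bound although it cannot evaluate $g(S\cup S^*)$.

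\subsection{Greedy Selection based on Lookahead}

Fix $\eps\in(0,1/10]$. Let $\nu=\eps^{C}$ for a sufficiently large absolute constant $C$, and let $\xi=\nu^8$. We write $\Os(x)$ for a nonnegative quantity that is at most $\eps^{-C_0}x$, where $C_0$ is an absolute constant independent of $C$.

We first treat elements of small value. In this subsection $f$ and $g$ are any normalized monotone submodular and supermodular functions on a set $W$ with $|W|\le n$, and $f(v)\le\xi$ for all $v\in W$. Curvature is replaced by a weaker assumption. A set $Q\subseteq W$ is a \emph{$k$-witness} if
\begin{equation}\label{eq:witness}
f(Q)\ge1,\qquad g(Q)\le1,\qquad
g(S\cup Q)\le1+k\max\{1,g(S)\}\quad\text{for all }S\subseteq W .
\end{equation}
The algorithm knows $k>1$, and hence $T,\alpha,m,\psi$, but it does not know $Q$.

The state is a pair $(S,t)$ of a set and a clock value. In a given state, let
\[
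s=T-t,\qquad p_v=\frac{f(v\mid S)}{1-f(S)},\qquad c_v=g(v\mid S),\qquad
U=\{v\in W\setminus S: c_v\le\nu^5\}.
\]
Let $G$ be the multilinear extension of $A\mapsto g(S\cup A)$ on $U$, and define
\begin{equation}\label{eq:phi}
\Phi(x)=\int_0^1e^{s(u-1)}\,\frac{G(ux)-G(0)}{u}\,du,
\qquad\text{so that}\qquad
\nabla\Phi(x)=\int_0^1e^{s(u-1)}\nabla G(ux)\,du .
\end{equation}
The function $\Phi$ is nonnegative and multilinear. With the targets $P=s(1-\nu^2)$ and $R=s(1+mt-g(S))$, the \emph{energy} of $A\subseteq U$ is
\[
\mathcal E(A)=\Phi(\one_A)+\nu^{-4}\bigl[(p(A)-P)^2+(c(A)-R)_+^2\bigr].
\]

A \emph{plan} is computed by local search from $A=\varnothing$. In each round we estimate, to within $\nu/n$, the change in energy caused by flipping (adding or removing) each element of $U$. We make a flip whose estimated decrease is at least $2\nu/n$. We stop when there is no such flip, or when more than $n\nu^{-5}$ flips have been made.

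\begin{algorithm}[h]
\caption{Lookahead greedy}\label{alg:look}
\begin{algorithmic}[1]
\Statex \textbf{Input:} ground set $W$, functions $f,g$, parameter $k$
\State $S\gets\varnothing$, \ $t\gets\eps$
\While{$t<T-\eps$ and $g(S)\le1$}
  \State compute a plan $A$ for $(S,t)$; leave the loop if $A=\varnothing$
  \State pick $v\in A$ uniformly at random; \ $t\gets t+p_v$, \ $S\gets S+v$
\EndWhile
\State \Return $S$ if $g(S)\le1$, and $\varnothing$ otherwise
\end{algorithmic}
\end{algorithm}

If $T\le2\eps$, the algorithm returns $\varnothing$ immediately. Otherwise $k<1/\eps$ and $\alpha\ge T/2>\eps$. Each step multiplies $1-f(S)$ by $1-p_v$, so by induction
\begin{equation}\label{eq:clock}
1-(t-\eps)\le1-f(S)\le e^{-(t-\eps)},\qquad p_v\le\nu^8/\eps\le\nu^5 .
\end{equation}
In particular, the clock never passes $T-\eps/2$.

A flip of $v$ changes $\Phi$ by exactly $\pm\partial_v\Phi(\one_A)$. By \eqref{eq:phi}, this derivative is the mean of a random variable in $[0,g(W)]$ that can be sampled with two queries. There are at most $n$ plans. By Hoeffding's inequality, time $\mathrm{poly}(n,1/\eps,g(W))$ therefore suffices to make all estimates in a run accurate with probability at least $1-\nu$.

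Inside the loop $R\ge0$, so $\mathcal E(\varnothing)\le\nu^{-4}$. With accurate estimates, each flip lowers the energy by at least $\nu/n$, and the cap on flips is not reached. The plan then satisfies
\begin{equation}\label{eq:local}
\mathcal E(A)\le\nu^{-4},\qquad
\mathcal E(A\triangle\{v\})\ge\mathcal E(A)-3\nu/n\quad\text{for all }v\in U .
\end{equation}

For the analysis, fix a $k$-witness $Q$ and put $h(S)=g(S\cup Q)$. Call a state \emph{safe} if
\[
h(S)\le1+mt\qquad\text{and}\qquad g(S)\le\psi(t)+\nu .
\]
A safe state of the algorithm has $g(S)\le\psi(T-\eps/2)+\nu\le1$. The next lemma is the central step. It bounds $h(S\cup A)$ even though $S\cup A$ need not be feasible.

\begin{lemma}[Quality of a Plan]\label{lem:plan}
If $(S,t)$ is safe, $t<T-\eps$, and $A$ satisfies \eqref{eq:local}, then
\[
|p(A)-s|\le\Os(\nu^2),\qquad c(A)\le R+\Os(\nu^2),\qquad h(S\cup A)\le1+k+\Os(\nu).
\]
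\end{lemma}

\begin{proof}
\emph{A comparison point.} Let $Q'=Q\cap U$. By supermodularity and safety,
\[
c(Q\setminus S)\le h(S)-g(S)\le R/s\le1+k .
\]
So at most $(1+k)\nu^{-5}$ elements of $Q\setminus S$ lie outside $U$. By \eqref{eq:clock}, their total $p$-weight is at most $\nu^2$. Submodularity gives $p(Q\setminus S)\ge1$, so $p(Q')\ge1-\nu^2$. The point $x=(P/p(Q'))\one_{Q'}$ therefore satisfies
\[
x\le s\one_{Q'},\qquad\langle p,x\rangle=P,\qquad\langle c,x\rangle\le R .
\]

\emph{Local optimality.} Let $a=p(A)-P$ and $b=(c(A)-R)_+$. By \eqref{eq:local}, $|a|,b\le1$. We use the inequality
\begin{equation}\label{eq:square}
(z+d)_+^2\le z_+^2+2z_+d+d^2 .
\end{equation}
Together with \eqref{eq:local}, it gives for each $v\in U$
\[
\pm\bigl[\partial_v\Phi(\one_A)+2\nu^{-4}(ap_v+bc_v)\bigr]+\nu^{-4}(p_v^2+c_v^2)\ge-3\nu/n,
\]
with sign $+$ if $v\notin A$ and $-$ if $v\in A$. Multiply by $|x_v-\one_A(v)|\le1$ and sum over $v$. Since $p_v,c_v\le\nu^5$, the quadratic terms contribute at most $\nu(P+R+p(A)+c(A))=\Os(\nu)$. Also $a\langle p,x-\one_A\rangle=-a^2$ and $b\langle c,x-\one_A\rangle\le-b^2$. As $\nabla\Phi\ge0$ and $x\le s\one_{Q'}$, we obtain
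\begin{equation}\label{eq:stationary}
2\nu^{-4}(a^2+b^2)\le\langle\nabla\Phi(\one_A),\,s\one_{Q'}-\one_A\rangle+\Os(\nu).
\end{equation}

\emph{The part of the plan outside $Q$.} Let $B=A\setminus Q$, $z=g(S\cup B)$ and $\phi(u)=G(u\one_B)$. By \eqref{eq:witness},
\begin{equation}\label{eq:hA}
h(S\cup A)=h(S\cup B)\le1+k+k(z-1)_+ .
\end{equation}
For $u\in[0,1]$ put $y_u=\one_{Q'}+u\one_B$. Then $y_u\ge u\one_A$, and
\[
s\one_{Q'}-\one_A=s(y_u-u\one_A)-(1-su)\one_{A\cap Q}-\one_B .
\]
Take the inner product with $\nabla G(u\one_A)$. Bound the first term by \eqref{eq:tangent}, and drop the second, which is nonpositive because $su\le1$. Since $G$ and $\nabla G$ are nondecreasing,
\begin{equation}\label{eq:pointwise}
\langle\nabla G(u\one_A),\,s\one_{Q'}-\one_A\rangle\le s\,G(y_u)-s\phi(u)-\phi'(u).
\end{equation}
The map $u\mapsto G(y_u)$ is convex. By safety, \eqref{eq:hA} and $k=m(t+s)$,
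\[
G(y_u)\le(1-u)h(S)+u\,h(S\cup B)\le1+m(t+su)+uk(z-1)_+ .
\]
Now integrate \eqref{eq:pointwise} against $e^{s(u-1)}$. Using \eqref{eq:psi} and $s\le T$, the three integrals that arise are
\begin{align*}
\int_0^1e^{s(u-1)}s\bigl(1+m(t+su)\bigr)\,du&=1-e^{-s}\psi(t),\\
\int_0^1e^{s(u-1)}\bigl(s\phi(u)+\phi'(u)\bigr)\,du&=z-e^{-s}g(S),\\
k\int_0^1e^{s(u-1)}su\,du&=k\Bigl(1-\frac{1-e^{-s}}{s}\Bigr)\le1-\alpha .
\end{align*}
Since $g(S)\le\psi(t)+\nu$, the inner product in \eqref{eq:stationary} is at most $1-z+(1-\alpha)(z-1)_++\nu$. Hence
\[
2\nu^{-4}(a^2+b^2)+\alpha(z-1)_+\le(1-z)_++\Os(\nu).
\]
The right side is at most $2$, so $|a|,b\le\nu^2$. This gives the first two claims. If $z>1$, the right side is $\Os(\nu)$, so $z-1\le\Os(\nu)$. The third claim now follows from \eqref{eq:hA}.
\end{proof}

Let $\textsc{Look}(W,f,g,k)$ be the most valuable output among $\lceil10\eps^{-3}\ln(1/\eps)\rceil$ independent runs of Algorithm~\ref{alg:look}.

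\begin{proposition}[Elements of Small Value]\label{prop:small}
The set $S=\textsc{Look}(W,f,g,k)$ always has $g(S)\le1$. If a $k$-witness exists, then $f(S)\ge\alpha(k)-2\eps$ with probability at least $1-\eps$.
\end{proposition}

\begin{proof}
We may assume $T>2\eps$, since $\alpha\le T$. It suffices to show that one run succeeds with probability at least $\eps^3/10$. Define
\[
X=g(S)-\psi(t),\qquad Y=\frac{1+mt-h(S)}{T-t}.
\]
A state is safe exactly when $X\le\nu$ and $Y\ge0$. Initially $X<0$ and $Y\ge\eps$. At all times $Y\le2(1+k)/\eps\le4/\eps^2$.

Freeze the state as soon as $t\ge T-\eps$, or the state is unsafe, or an estimate is inaccurate. In the last case we freeze before an element is picked. Consider a step taken before freezing, with plan $A$. Lemma~\ref{lem:plan} applies, so $p(A)\ge\eps/2$ and $A\ne\varnothing$. Let $X_v,Y_v$ be the new values if $v$ is picked.

\emph{Drift of $Y$.} Let $D=1+k-h(S)\in[0,1+k]$, so that $Y=D/s-m$. Let $\ell_v=h(v\mid S)\ge0$. The function $h$ is supermodular, so $\ell(A)\le h(A\mid S)\le D+\Os(\nu)$. Therefore
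\[
\sum_{v\in A}(Y_v-Y)=\sum_{v\in A}\Bigl(\frac{D-\ell_v}{s-p_v}-\frac Ds\Bigr)
\ge\frac{D\,p(A)}{s^2}-\frac{\ell(A)}{s-\nu^5}\ge-\Os(\nu).
\]

\emph{Drift of $X_+^2$.} By convexity of $\psi$, we have $X_v\le X+d_v$ with $d_v=c_v-\psi'(t)p_v$. By Lemma~\ref{lem:plan} and \eqref{eq:psi},
\[
d(A)\le s\bigl(1+mt-g(S)-\psi'(t)\bigr)+\Os(\nu^2)=-sX+\Os(\nu^2).
\]
Moreover $\sum_{v\in A}d_v^2\le\nu^5(c(A)+k^2p(A))=\Os(\nu^5)$. Since $X_+\le\nu$, inequality \eqref{eq:square} gives
\[
\sum_{v\in A}\bigl((X_v)_+^2-X_+^2\bigr)\le\Os(\nu^3).
\]

\emph{Conclusion.} Given the past and $A$, the clock advances by $p(A)/|A|\ge\eps/(2|A|)$ in expectation. So the increments in each step satisfy
\[
\E\,\Delta Y\ge-\Os(\nu)\,\E\,\Delta t,\qquad
\E\,\Delta(X_+^2)\le\Os(\nu^3)\,\E\,\Delta t .
\]
There are at most $n$ steps, and the clock advances by at most $1$ in total. Hence the frozen state has $\E Y\ge\eps-\Os(\nu)\ge\eps/2$ and $\E X_+^2\le\Os(\nu^3)$. The first bound and $Y\le4/\eps^2$ give $\Pr[Y\ge0]\ge\eps^3/8$. The second gives $\Pr[X>\nu]\le\Os(\nu)$.

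Thus, with probability at least $\eps^3/8-\Os(\nu)-\nu\ge\eps^3/10$, the frozen state is safe and all estimates were accurate. In that event $t\ge T-\eps$ and $g(S)\le1$, so the run returns $S$. By \eqref{eq:clock}, $f(S)\ge1-e^{-(T-2\eps)}\ge\alpha-2\eps$.
\end{proof}

\subsection{Main Guarantees}

We return to a general instance. Scale $g$ so that $\theta=1$, and delete every element with $g(v)>1$.

To make values small, we guess a set $K$ of the most valuable elements of $S^*$. Under a linear cost one would simply keep $K$. Here, keeping $K$ leaves the budget $w=1-g(K)$, and the parameter of the remaining problem worsens from $\kappa$ to $1+(\kappa-1)/w$. We therefore also try discarding $K$. That option competes only with $S^*\setminus K$, but it has $1/w$ times the budget that this set needs.

The spare budget is spent by the ratio rule of \cite{ST}. The procedure $\textsc{Extend}(S_0,W,f',b)$ starts from $S=S_0$. It repeatedly selects, among the $v\in W\setminus S$ with $f'(v\mid S)>0$, one that maximizes $f'(v\mid S)/g(v\mid S)\in(0,\infty]$. It returns $S$ if there is no such element or if $g(S+v)>b$. Otherwise it adds $v$ and continues. Put
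\[
\lambda_\kappa(\beta)=\Bigl(\frac{\kappa}{1+(\kappa-1)\beta}\Bigr)^{1/(\kappa-1)}\qquad(\beta\ge1).
\]
The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Spending Spare Budget]\label{lem:extend}
Let $g$ satisfy \eqref{eq:union} and let $f'$ be monotone submodular. Suppose that $0<w\le b$, $g(S_0)\le w$, and $f'(v\mid S_0)\le\xi$ for all $v\in W$. Suppose also that some $Q\subseteq S_0\cup W$ has $g(Q)\le w$ and $f'(Q)\ge1$. Then $S=\textsc{Extend}(S_0,W,f',b)$ has $g(S)\le b$ and
\[
f'(S)\ge1-\lambda_\kappa(b/w)\,\bigl(1-f'(S_0)\bigr)_+-\xi .
\]
\end{lemma}

\begin{lemma}[Balancing the Two Options]\label{lem:balance}
Let $k\ge\kappa>1$, $T=T(\kappa)$ and $T_1=T(k)$. If $T\le\ln2$, then
\[
e^{T_1}\Bigl(1-e^{-T}(\kappa/k)^{1/(\kappa-1)}\Bigr)\ge e^T-1 .
\]
\end{lemma}

Condition \eqref{eq:curv} remains true when $\kappa$ is increased. In Algorithm~\ref{alg:main} and in the proof of Theorem~\ref{thm:main} we take
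\[
\kappa=\max\Bigl\{\frac1{1-\gamma},\ \frac1{\sigma(\ln2)}\Bigr\}>\frac32 .
\]
Then $T=T(\kappa)\le\ln2$ and $\rho(\gamma)=1-e^{-T}$.

\begin{algorithm}[h]
\caption{Keep or discard}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} ground set $V$, functions $f,g$, budget $1$
\State $L\gets\lceil1/\xi\rceil$; record every feasible set of size at most $L$
\For{each feasible $K$ with $|K|=L$ and $f(K)>0$}
  \State $w\gets1-g(K)$, \quad $W\gets\{v\notin K: f(v\mid K)\le\xi f(K),\ g(v)\le w\}$
  \If{$w=0$} record $W$
  \Else
    \For{each $\tau=(1+\eps)^jf(K)\le nf(K)$, \ $j=0,1,\dots$}
      \State $f'\gets f(\cdot\mid K)/\tau$, \quad $k\gets1+(\kappa-1)/w$
      \State $S_1\gets\textsc{Look}(W,f',g(\cdot\mid K)/w,k)$; \ record $K\cup S_1$
      \State $S_2\gets\textsc{Look}(W,f',g/w,\kappa)$; \ record $S_3=\textsc{Extend}(S_2,W,f',1)$
    \EndFor
  \EndIf
\EndFor
\State \Return the recorded set of largest value
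\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\rho=\rho(\gamma)$. We prove the ratio $\rho-6\eps$, which suffices after rescaling $\eps$. If $\rho\le\eps$ we may return $\varnothing$. So assume $\rho>\eps$, which gives $\kappa\le2/T<2/\eps$.

\emph{Feasibility and time.} If $w=0$, then $g(W)=0$ by \eqref{eq:poly}. The other recorded sets are feasible by construction. In every call to \textsc{Look} we have $f'(v)\le\xi$ on $W$. By \eqref{eq:poly}, both $g(V)$ and $g(W)/w$ are $n^{O(\log(1/\eps))}$. The first call ends immediately unless $k<1/\eps$, and in that case $1/w<2/\eps$. So each call takes time $n^{O(\log(1/\eps))}$, and the total time is $n^{\mathrm{poly}(1/\eps)}$.

\emph{The right guess.} We may assume $|S^*|>L$ and, by scaling, $f(S^*)=1$. Order $S^*$ so that each element has the largest marginal value given its predecessors. Let $K$ consist of the first $L$ elements, and let $Q=S^*\setminus K$. Every $v\in Q$ has $f(v\mid K)\le f(K)/L$. Also $g(Q)\le g(Q\mid K)\le w$. Hence $Q\subseteq W$. Put
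\[
y=f(Q\mid K)=1-f(K).
\]
If $y\le1/2$, then $f(K)\ge1/2\ge\rho$. If $y>1/2$ and $w=0$, then $f(W)\ge f(Q)\ge y>\rho$. In the remaining case $w>0$ and $f(K)<y\le nf(K)$. So one of the values $\tau$ lies in $[(1-\eps)y,\,y]$. For this value, $f'(Q)\ge1$.

\emph{Keeping $K$.} Let $g_1=g(\cdot\mid K)/w$, so that $g_1(Q)\le1$. For $S\subseteq W$ let $\mu=\max\{1,g_1(S)\}$. Apply \eqref{eq:union} to $Q$ and $K\cup S$, with the bounds $w$ and $1-w+w\mu$. This gives
\[
g_1(S\cup Q)\le\frac{w+\kappa(1-w+w\mu)-(1-w)}{w}=1+(k-\kappa)+\kappa\mu\le1+k\mu .
\]
So $Q$ is a $k$-witness for the first call. Let $T_1=T(k)$. By Proposition~\ref{prop:small}, with probability at least $1-\eps$,
\begin{equation}\label{eq:keep}
f(K\cup S_1)\ge1-y+\tau(1-e^{-T_1}-2\eps)\ge1-ye^{-T_1}-3\eps .
\end{equation}

\emph{Discarding $K$.} By \eqref{eq:union}, $g(S\cup Q)\le w+\kappa\max\{w,g(S)\}$. So $Q$ is a $\kappa$-witness for the second call. Thus $g(S_2)\le w$, and with probability at least $1-\eps$ we have $f'(S_2)\ge1-e^{-T}-2\eps$. Let
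\[
J=1-e^{-T}\lambda_\kappa(1/w)=1-e^{-T}(\kappa/k)^{1/(\kappa-1)} .
\]
Lemma~\ref{lem:extend} gives $f'(S_3)\ge J-3\eps$. By submodularity,
\begin{equation}\label{eq:discard}
f(S_3)\ge f(S_3\mid K)=\tau f'(S_3)\ge yJ-4\eps .
\end{equation}

\emph{Combining.} Let $\omega=e^{T_1}J$. Average \eqref{eq:keep} and \eqref{eq:discard} with weights $\frac{\omega}{1+\omega}$ and $\frac1{1+\omega}$. The terms in $y$ cancel, so the better of the two sets has value at least $\frac{\omega}{1+\omega}-4\eps$. By Lemma~\ref{lem:balance}, $\omega\ge e^T-1$, and so $\frac{\omega}{1+\omega}\ge1-e^{-T}=\rho$. Both calls succeed with probability at least $1-2\eps$, so the expected value is at least $\rho-6\eps$.
\end{proof}

\noindent\textbf{Remark.} The cap of $1/2$ is caused only by elements of large value. Suppose that $f(v)\le\xi f(S^*)/2$ for all $v$. Guess $\tau\in[(1-\eps)f(S^*),f(S^*)]$ and apply Proposition~\ref{prop:small} to $f/\tau$ and $g$, with witness $S^*$. This gives ratio $\alpha(\frac1{1-\gamma})-4\eps$ within the budget, and $\alpha(\frac1{1-\gamma})>1-e^{-(1-\gamma)}$ for every $\gamma\in(0,1)$. The first construction below has only small elements, so this ratio is also optimal.

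\subsection{Tightness}

\begin{proof}[Proof idea for Theorem~\ref{thm:hard}]
There is one construction for each term of the minimum. In the first, a hidden set of $N$ elements has value close to $1$, while every set that the algorithm can find has value about $1-e^{-|S|/N}$. The cost is $g(S)=m|S|/N-(m-1)f(S)$. It is about $1$ on the hidden set and about $\psi(|S|/N)$ on the sets that can be found. So the algorithm can afford only about $TN$ elements. The main work is to verify \eqref{eq:curv} for all pairs of sets.

In the second construction, one element carries half of the optimal value and nearly all of the cost. Its presence turns on strong interactions among the other elements. These interactions are tiny compared with its own cost, so the curvature stays small. An algorithm can then collect one half of the optimum or the other, but not both. The complete proof is in Appendix~\ref{app:hard}.
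\end{proof}

\subsection{Allowing an Overflow}

For a direct comparison with the bicriteria theorem of \cite{ST}, we record what our algorithm gives when the cost may reach a prescribed cap $\beta\theta$.

\begin{theorem}[Approximation with Overflow]\label{thm:overflow}
Fix $\gamma\in(0,1)$ and $\eps>0$. Let $\beta\ge1$, $\kappa=1/(1-\gamma)$ and $\rho=\rho(\gamma)$. A randomized polynomial-time algorithm returns a set $S$ with $g(S)\le\beta\theta$ and
\[
\E f(S)\ge\Bigl(\frac{\rho}{\rho+(1-\rho)\lambda_\kappa(\beta)}-\eps\Bigr)f(S^*).
\]
For $\beta=\frac{2-\gamma}{1-\gamma}$, the fraction is strictly larger than $1-e^{-(1-\gamma)}$.
\end{theorem}

\begin{proof}[Proof idea]
Apply \textsc{Extend} to the candidates that contain $K$. This multiplies their distance from the optimum by $\lambda_\kappa(\beta)$, and so divides $\omega$ by the same factor. Appendix~\ref{app:overflow} gives the details.
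\end{proof}

\section{Conclusions and Remarks}

In the value-oracle model, the best ratio for SMSC with curvature at most $\gamma\in(0,1)$ is $\rho(\gamma)$. Two separate obstacles determine it. Interactions among many small elements limit the ratio to $1-e^{-T}$, and one expensive element limits it to $1/2$. The second obstacle is present for every $\gamma>0$ and absent at $\gamma=0$. The optimal ratio therefore drops from $1-1/e$ to $1/2$ as soon as any curvature is allowed.

Our results are theoretical. The running time has a large exponent, mainly from the enumeration of $K$, and the greedy algorithm of \cite{ST} is far faster. We do not claim that Theorem~\ref{thm:overflow} is tight for $\beta>1$. It would be useful to reach $\rho(\gamma)$ with a fast or deterministic algorithm, and to find the optimal ratio when the curvature of $f$ is also bounded.

\begin{thebibliography}{99}
\small
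\bibitem{AIS} D. Aleman Espinosa, S. Ibrahimpur, and C. Swamy. Approximation algorithms for norm-budgeted packing problems. arXiv:2607.12437, 2026.
\bibitem{BB} W. Bai and J. Bilmes. Greed is still good: maximizing monotone submodular+supermodular (BP) functions. In \emph{ICML}, 2018.
\bibitem{BFNS} N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In \emph{SODA}, 2014.
\bibitem{EN} K. Elbassioni and T. T. Nguyen. Approximation schemes for binary quadratic programming problems with low cp-rank decompositions. arXiv:1411.5050, 2014.
\bibitem{FK} M. Feldman and A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.
\bibitem{FW} Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.} 43(2), 2014.
\bibitem{GKSS} A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.
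\bibitem{IB} R. Iyer and J. Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. In \emph{NIPS}, 2013.
\bibitem{KMN} S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. \emph{Inf. Process. Lett.} 70(1), 1999.
\bibitem{KPRS} M. Klimm, M. E. Pfetsch, R. Raber, and M. Skutella. Packing under convex quadratic constraints. arXiv:1912.00468, 2019.
\bibitem{NW} G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.} 3(3), 1978.
\bibitem{NWF} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Math. Program.} 14, 1978.
\bibitem{PZBP} M. R. Padmanabhan, Y. Zhu, S. Basu, and A. Pavan. Maximizing submodular functions under submodular constraints. In \emph{UAI}, 2023.
\bibitem{ST} A. Srivastava and S. Teng. Submodular maximization under supermodular constraint: greedy guarantees. arXiv:2602.16240, 2026.
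\bibitem{Sv} M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. \emph{Oper. Res. Lett.} 32(1), 2004.
\bibitem{SVW} M. Sviridenko, J. Vondr\'ak, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Math. Oper. Res.} 42(4), 2017.
\bibitem{Vo} J. Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.} 42(1), 2013.
\bibitem{ZDCHY} Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. In \emph{ICML}, 2022. arXiv:2201.00703.
\end{thebibliography}

\appendix
\section{Complete Proofs}

\subsection{Lemmas for the Main Guarantee}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
The cost bound holds by construction. Let $D(z)=w+(\kappa-1)\max\{w,z\}$. By \eqref{eq:union}, $g(Q\mid S)\le D(g(S))$ for every $S$. Suppose that $v$ is selected at $S$ and has finite ratio $r$. Then
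\[
1-f'(S)\le\sum_{u\in Q\setminus S}f'(u\mid S)\le r\sum_{u\in Q\setminus S}g(u\mid S)\le r\,D(g(S)).
\]
Since $f'(v\mid S)=r\,g(v\mid S)$ and $D$ is nondecreasing, it follows that
\[
\bigl(1-f'(S+v)\bigr)_+\le\bigl(1-f'(S)\bigr)_+\exp\Bigl(-\int_{g(S)}^{g(S+v)}\frac{dz}{D(z)}\Bigr).
\]
This also holds for an infinite ratio, because then $g(v\mid S)=0$.

If the procedure stops because no element has positive gain, then $f'(S)\ge f'(Q)\ge1$. Otherwise it stops at a selected element $v$ with $g(S+v)>b$. Chain the last inequality over all selected elements, including $v$. The ranges of integration cover $[w,b]$, and $\exp(-\int_w^b dz/D(z))=\lambda_\kappa(b/w)$. Leaving out $v$ loses at most $\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $d=e^T-1\in(0,1]$, $r=T_1/T\in(0,1]$ and $q=1/(\kappa-1)$. By \eqref{eq:sigma}, $\kappa=1/\sigma(T)\le2/d$, so $q\ge d/(2-d)\ge d^2$. Convexity of $\sigma$ gives $\kappa/k=\sigma(T_1)/\sigma(T)\le r$. Since $d^2\le1$,
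\[
(\kappa/k)^q\le r^{d^2}\le1-d^2(1-r).
\]
Convexity of the exponential gives $e^{T-T_1}\le1+(1-r)d$. Hence
\[
(\kappa/k)^q+d\,e^{T-T_1}\le1+d=e^T .
\]
Multiplying by $e^{T_1-T}$ and rearranging proves the claim.
\end{proof}

\subsection{Tightness}\label{app:hard}

Fix $k>1$, and let $T,\alpha,m,\psi$ be as in \eqref{eq:psi}. The identity $\psi(T)=1$ says that $(m-1)\alpha=k-1$. For $x\in[0,1]$ and $y\ge0$ define
\[
f_0(x,y)=1-(1-x)e^{-y},\qquad
g_0(x,y)=m(x+y)-(m-1)f_0(x,y)=\psi(y)+x\psi'(y).
\]
We have $f_0\le x+y\le g_0$. The following inequality will bound the curvature.

\begin{lemma}\label{lem:overlap}
Let $x,x',y,y'\ge0$ with $x+x'\le1$, and let $\mu\ge\max\{g_0(x,y),g_0(x',y')\}$. Then
\[
I_0:=f_0(x,y)+f_0(x',y')-f_0(x+x',y+y')\le\alpha\mu .
\]
\end{lemma}

\begin{proof}
Assume $y\le y'$, and put $p=1-e^{-y}$ and $p'=1-e^{-y'}$. Expanding gives two expressions:
\[
I_0=xp'+x'p+(1-x-x')pp'=p'f_0(x,y)+x'p\,e^{-y'} .
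\]

Suppose $\mu\ge1$. By convexity, $\psi(y')\le\mu\le\psi(\mu T)$, so $y'\le\mu T$. The first expression gives $I_0\le p'\le1-e^{-\mu T}\le\mu\alpha$.

Suppose $\mu<1$. Then $y\le y'<T$, so $p\le\alpha$ and $\psi'(y')\le\psi'(T)=mT$. By \eqref{eq:psi},
\[
x'\psi'(y')\le\mu-\psi(y')\le\mu\bigl(1-\psi(y')\bigr)
=\mu\bigl(\psi'(y')-my'\bigr)\le\mu\,\psi'(y')\,(1-y'/T).
\]
Hence $x'p\le\mu\alpha(1-y'/T)\le\mu(1-e^{-(T-y')})$, by concavity of $1-e^{-t}$. Since $f_0(x,y)\le\mu$, the second expression gives
\[
I_0\le\mu(1-e^{-y'})+\mu(e^{-y'}-e^{-T})=\mu\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\kappa=1/(1-\gamma)$.

\emph{The basic instance.} Take a small $\delta\in(0,1/e)$, the integer $M=\lceil2e\ln(1/\delta)/\delta\rceil$, and a large integer $N$. Let $|V|=MN$, and let $O\subseteq V$ be a uniformly random set of size $N$. Define
\[
u(x)=\begin{cases}e^{-x},&0\le x\le\delta,\\ e^{-\delta}(1-x+\delta),&\delta\le x\le1.\end{cases}
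\]
This function is positive, decreasing, convex and continuously differentiable. It satisfies
\[
1-x\le u(x)\le\min\{e^{-x},\,1-x+\delta\}.
\]
For $S\subseteq V$ put $x=|S\cap O|/N$ and $y=|S\setminus O|/N$, and let
\[
f(S)=\min\{1-\delta,\ 1-u(x)e^{-y}\},\qquad
g(S)=m\frac{|S|}{N}-(m-1)f(S),\qquad\theta=1+(m-1)\delta .
\]
Both partial derivatives of $1-u(x)e^{-y}$ lie in $[0,1]$ and are nonincreasing in both variables. Truncation preserves monotone submodularity. So $f$ is normalized, monotone and submodular, with marginals at most $1/N$. It follows that $g(S)-|S|/N$ is normalized, monotone and supermodular, and so is $g$. We have $f(O)=1-\delta$ and $g(O)=\theta$. The bounds on $u$ give
\begin{equation}\label{eq:compare}
f_0(x,y)-\delta\le f(S)\le f_0(x,y),\qquad g(S)\ge g_0(x,y).
\end{equation}

\emph{The set $O$ stays hidden.} Let $\bar f(S)=\min\{1-\delta,1-e^{-|S|/N}\}$ and $\bar g(S)=m|S|/N-(m-1)\bar f(S)$. Neither depends on $O$. We have $f(S)\ge\bar f(S)$, with equality unless $|S|<N\ln(1/\delta)$ and $|S\cap O|>\delta N$. For a fixed $S$ of that size and $j=\lceil\delta N\rceil$,
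\[
\Pr[\,|S\cap O|\ge j\,]\le\binom{|S|}{j}M^{-j}\le\Bigl(\frac{e|S|}{jM}\Bigr)^j\le2^{-\delta N}.
\]
Consider an algorithm with at most $2^{\delta N/2}$ queries, and fix its random bits. Run it on $(\bar f,\bar g,\theta)$, cutting it off if it exceeds this number of queries, and count its output as one more query. With probability $1-o(1)$ over $O$, the pairs $(f,g)$ and $(\bar f,\bar g)$ agree on all of these sets. The run on $(f,g,\theta)$ is then the same, and its output $S$ satisfies
\[
\psi(|S|/N)\le\bar g(S)=g(S)\le\theta .
\]
As $\psi(T)=1$ and $\psi'\ge1$, we get $|S|/N\le T+(m-1)\delta$, and so $f(S)=\bar f(S)\le\alpha+(m-1)\delta$. Averaging over the random bits, there is a set $O$ for which
\begin{equation}\label{eq:hidden}
\E f(S)\le\alpha(k)+(m-1)\delta+o(1)\qquad(N\to\infty).
\end{equation}

\emph{The bound $\alpha(\kappa)$.} Let $1<k<\kappa$. We claim that $g$ satisfies \eqref{eq:curv} when $\delta$ is small enough. For disjoint $A,B$ let $\mu=\max\{g(A),g(B)\}$ and $I=f(A)+f(B)-f(A\cup B)$.

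If $\mu\le\alpha/2$, then $z=|A\cup B|/N\le2\mu<1$. So $f(A\cup B)\ge1-e^{-z}\ge z-z^2/2$, while $f(A)+f(B)\le z$. Hence $I\le2\mu^2\le\alpha\mu$. If $\mu>\alpha/2$, then \eqref{eq:compare} and Lemma~\ref{lem:overlap} give $I\le\alpha\mu+\delta\le(\alpha+2\delta/\alpha)\mu$. In both cases, for small $\delta$,
\[
g(A\cup B)-g(A)-g(B)=(m-1)I\le\Bigl(k-1+\frac{2(m-1)\delta}{\alpha}\Bigr)\mu\le(\kappa-1)\mu .
\]
For arbitrary $A,B$ with $g(A)\le g(B)$, apply this to $A\setminus B$ and $B$. We get $g(A\cup B)\le g(A)+\kappa g(B)$, which is \eqref{eq:curv}.

The optimum is at least $1-\delta$. Choose $k$ close to $\kappa$, then $\delta$ small, then $N$ large. By \eqref{eq:hidden}, the ratio is at most $\alpha(\kappa)+\eps$.

\emph{The bound $1/2$.} Now take the basic instance with $k$ large and unrelated to $\kappa$. Add an element $v_0$, and let $D=(2+\frac1{\kappa-1})mM$. For $S\subseteq V$ define
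\begin{align*}
\hat f(S)&=f(S),&\hat f(S+v_0)&=1+f(S),\\
\hat g(S)&=|S|/N,&\hat g(S+v_0)&=D+g(S).
\end{align*}
The budget is $D+\theta$. The function $\hat f$ is monotone and submodular. The function $\hat g$ is monotone and supermodular, because $|S|/N$ and $g$ are, and because $\hat g(v_0\mid S)=D+g(S)-|S|/N$ is positive and nondecreasing in $S$.

To check \eqref{eq:curv}, let $\hat g(A)\le\hat g(B)$. If $v_0\notin B$, then $\hat g(B)\le M<D$. So $v_0\notin A$, and $\hat g(B\mid A)\le\hat g(B)$. If $v_0\in B$, then
\[
\hat g(B\mid A)\le D+g(V)\le D+mM\le\kappa D\le\kappa\hat g(B).
\]

The set $O+v_0$ is feasible and has value $2-\delta$. Any algorithm for the new instance gives an algorithm for the basic instance with no more queries: simulate it, and from its output $\hat S$ return $S=\hat S\setminus\{v_0\}$ if $v_0\in\hat S$, and $S=\varnothing$ otherwise. This set is feasible, and $\hat f(\hat S)\le1+f(S)$. By \eqref{eq:hidden} and $\alpha(k)\le2/k$, the ratio on some instance is at most
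\[
\frac{1+2/k+(m-1)\delta+o(1)}{2-\delta}.
\]
This is at most $1/2+\eps$ if we choose $k$ large, then $\delta$ small, then $N$ large.

Use whichever construction gives the smaller bound. Both have $n\le MN+1$ elements, so $c=\delta/(4M)$ suffices.
\end{proof}

\subsection{Allowing an Overflow}\label{app:overflow}

\begin{proof}[Proof of Theorem~\ref{thm:overflow}]
We may assume $\eps<\rho$ and $\theta=1$. Let $\lambda=\lambda_\kappa(\beta)\le1$, where $\kappa=1/(1-\gamma)$. Run Algorithm~\ref{alg:main} as before. For each $K$, also record $\textsc{Extend}(S_0,W,f,\beta)$ for $S_0=K$ and for every $S_0=K\cup S_1$. All recorded sets cost at most $\beta$.

If $|S^*|\le L$, then $S^*$ is recorded. Otherwise scale $f(S^*)=1$, and take $K,y,T_1,J,\omega$ from the proof of Theorem~\ref{thm:main}. Apply Lemma~\ref{lem:extend} with $f$, $S^*$, $1$ and $\beta$ in the roles of $f'$, $Q$, $w$ and $b$. The extension of $S_0$ has value at least $1-\lambda(1-f(S_0))-\xi$. Since $\rho\le1/2$, the claimed fraction is at most $1/(1+\lambda)$. There are three cases.
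\begin{itemize}
\item If $y\le1/2$, the extension of $K$ has value at least $1-\lambda/2-\xi\ge1/(1+\lambda)-\xi$.
\item If $g(K)=1$, the better of $W$ and the extension of $K$ has value at least $\max\{y,1-\lambda y\}-\xi\ge1/(1+\lambda)-\xi$.
\item Otherwise, by \eqref{eq:keep} and \eqref{eq:discard}, with probability at least $1-2\eps$ we have sets of value at least $1-\lambda ye^{-T_1}-4\eps$ and $yJ-4\eps$. Averaging with weights proportional to $\omega$ and $\lambda$ gives $\omega/(\omega+\lambda)-4\eps$. By Lemma~\ref{lem:balance}, $\omega\ge\rho/(1-\rho)$.
\end{itemize}
Rescaling $\eps$ proves the guarantee.

Finally, let $\beta=\frac{2-\gamma}{1-\gamma}=1+\kappa$. Then $\lambda=\kappa^{-1/(\kappa-1)}<e^{-1/\kappa}$, because $\ln\kappa>1-1/\kappa$. If $\rho=1/2$, the fraction equals $1/(1+\lambda)>1-\lambda>1-e^{-1/\kappa}$. Otherwise it is at least $\rho=\alpha(\kappa)>1-e^{-1/\kappa}$.
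\end{proof}

\end{document}
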